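# The Price of Condition-Number Independence in Distributed Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods with compressed Hessians converge locally at rates that do not depend on the condition number $\kappa=L/\mu$, provided the server starts with Hessian estimates of accuracy $O(\mu)$. Sending such estimates costs $O(d^2\log\kappa)$ bits per worker. We prove that no method can avoid this cost at high accuracy. Any randomized protocol that minimizes a sum of two convex quadratics to distance $\varepsilon$ must upload $\Omega(d\log\kappa\cdot\min\{d,\log(1/\varepsilon)\})$ bits, even with unlimited rounds and free broadcast. For $\varepsilon\le 2^{-d}$, the bit complexity of local convergence is therefore $\Theta(d^2\log\kappa+d\log(1/\varepsilon))$. With $n$ workers, $\kappa\gtrsim(nd)^2$, and only the average loss assumed convex, it is $n$ times larger. For $\kappa\ge2^d$, merely halving the optimality gap costs $\Theta(d^2\log\kappa)$ bits. For quadratics with two eigenvalue scales, our bounds are tight for all $\varepsilon$ below a constant.

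## 1 Introduction

We study the communication cost of solving

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where $f_i$ is known only to worker $i$ and a server must output the solution. The average $f$ is $\mu$-strongly convex, the local Hessians have norm at most $L$, and $\kappa:=L/\mu$.

Second-order methods are attractive here because they resist ill-conditioning. Islamov et al. (2022) showed that this survives a broad class of communication-saving mechanisms, the *three point compressors* (3PC), which include lazy and Bernoulli aggregation. Their method Newton-3PC satisfies $\|x^k-x^*\|^2\le2^{-k}\|x^0-x^*\|^2$ locally, whatever the value of $\kappa$.

The condition number is still present in the initialization. Their Lemmas 4.3 and 4.4 require estimates with $\|H_i^0-\nabla^2f_i(x^*)\|_{\rm F}=O(\mu)$. Describing a matrix of norm $L$ to this accuracy takes at least of order $d^2\log\kappa$ bits, whereas describing the solution takes only $O(d\log(1/\varepsilon))$. We ask whether a better compressor, a better rule for skipping messages, or a different algorithm can remove this cost.

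### 1.1 Related work: from Hessian compression to bit complexity

Hessian learning was developed in NewtonLearn (Islamov et al., 2021), FedNL (Safaryan et al., 2022) and Newton-3PC. Bergou et al. (2026) combined it with a global $O(k^{-2})$ rate. These methods send exact gradients. Alimisis et al. (2021) quantized all messages and obtained a Newton method using $O(nd^2\log(d\kappa)\log(1/\varepsilon))$ bits.

Tsitsiklis and Luo (1987) proved that two workers need $\Omega(d\log(1/\varepsilon))$ bits. Alistarh and Korhonen (2021) extended this to $n$ workers and randomized protocols, and left the dependence on $\kappa$ open. Arjevani and Shamir (2015) proved an $\Omega(d^2)$ bound for one-round protocols.

Quadratic lower bounds are also known for exact problems. Sun and Wang (2012) treat finite fields. Vempala et al. (2020) prove $\Omega(d^2\ell)$ for systems with $\ell$-bit integer entries, whose exact solutions can themselves occupy that many bits. For approximate least squares with $\ell$-bit entries, Ghadiri et al. (2024) give the upper bound $\tilde O(nd(\ell+\log\kappa)\log(1/\varepsilon)+d^2\ell)$ and the lower bound $\tilde\Omega(nd\min\{\ell,\log(1/\varepsilon)\})$.

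To our knowledge, no earlier lower bound for approximately minimizing quadratics, with unrestricted rounds, exceeds the order $d^2+d\log(\kappa/\varepsilon)$ per worker.

## 2 Motivation and Contributions

Counting Hessians does not answer our question, because a solver need not output a Hessian. Moreover, a solution has a certificate of only $O(d\log(\kappa/\varepsilon))$ bits per worker, namely a point together with the rounded local gradients at that point. A lower bound must show that finding this certificate is much harder than checking it.

### 2.1 A lower bound for all protocols

We prove that two workers with convex quadratic losses must upload

$$\Omega\big(d\log\kappa\cdot\min\{d,\log(1/\varepsilon)\}\big)$$

bits (Theorem 4.5). In particular, a method that uploads $O(d)$ bits per round has worst-case error at least $2^{-O(1+k/\log\kappa)}$ after $k$ rounds, until $k$ is of order $d\log\kappa$. Its rate depends on $\kappa$ until it has sent a constant fraction of the bits needed for the Hessians.

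### 2.2 The exact order of the bit complexity

A quantized Newton method with frozen Hessian estimates uses $O(d^2\log\kappa+d\log(1/\varepsilon))$ bits per worker (Theorem 4.6). Our lower bound shows that this is optimal for $\varepsilon\le2^{-d}$, the accuracy that Newton-3PC guarantees after $2d$ rounds.

### 2.3 Extensions

Under the assumption of Islamov et al. (2022) that only the average loss is strongly convex, the lower bound grows by a factor $n$ (Theorem 5.1). Thus lazy aggregation, Bernoulli aggregation and partial participation cannot improve the order of the worst-case total. We also treat accuracy in function value (Theorem 5.2) and spectra with two scales (Theorem 5.3).

### 2.4 Proof technique

We use ill-conditioning to hide a matrix in a nearly vanishing product, so that one matrix–vector multiplication costs $d\log\kappa$ bits. We then show that a block of $c\,d\log\kappa$ bits, spread over any number of rounds, yields only $O(1)$ new digits of the solution. Otherwise, replaying the block on resampled inputs would reveal the hidden matrix too cheaply.

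Several ingredients are borrowed.

- Our Fourier bound on rectangles is a Gaussian form of the inner-product bound of Chor and Goldreich (1988). Ghadiri et al. (2024) used harmonic analysis for a single high-precision inner product.
- The digit expansion is analogous to that of Dixon (1982), and the induction resembles pointer chasing (Nisan and Wigderson, 1993).
- High moments play a related role in memory lower bounds (Sharan et al., 2019).
- The passage to $n$ workers is a symmetrization argument (Phillips et al., 2012).

### 2.5 What is not proved

For general spectra and $\log(1/\varepsilon)\ll d$, our upper and lower bounds do not match. We do not claim the factor $n$ when every local loss is convex. The absolute constants are very large and have not been optimized.

## 3 Protocols and Hidden Matrices

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute entry. Logarithms are binary unless a base is shown.

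**Definition 3.1 (Protocol).** Workers write bits on a public board. The board and a shared random seed determine who writes next, when to stop, and the output. Each bit is an arbitrary measurable function of the writer's input, the board and the seed. The *cost* is the worst-case total number of bits written.

**Example 3.2 (3PC methods).** A server that has no data can be simulated from the board. Definition 3.1 therefore covers every finite-precision implementation of Newton-3PC and its variants, with downlink communication free of charge. Sending $H_i^0$ is charged, and a data-dependent decision to skip a message costs one bit.

We fix some constants for the rest of the paper. Let $s$ be a positive multiple of $100$, let $r:=400s$, and put

$$\mathcal K:=\{G\in\mathbb R^{s\times s}:\ \|G\|_\infty\le1,\ \|G\|\le C_0\sqrt s\}.$$

Here $C_0\ge1$ is an absolute constant such that a uniformly random matrix in $[-1,1]^{s\times s}$ has norm at most $C_0\sqrt s$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). In particular, $\operatorname{vol}\mathcal K\ge1$. Let

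$$N:=\lceil10^5C_0\rceil,\qquad \eta:=N^{-100},\qquad 0<\delta\le\eta^2 .$$

**Definition 3.3 (Hidden matrix).** Let $A\in\mathbb R^{s\times r}$ and $B\in\mathbb R^{r\times s}$ have independent standard Gaussian entries, and set

$$G:=\frac{AB}{\delta\sqrt r}.$$

Let $\mathcal E$ be the event that $G\in\mathcal K$, that $\|B\|\le3\sqrt r$, and that all $s$ singular values of $A$ lie in $[\sqrt r/2,2\sqrt r]$. We denote by $\mathcal D_\delta$ the law of $(A,B)$ conditioned on $\mathcal E$.

**Example 3.4 (One multiplication).** For a public unit vector $v$, the holder of $B$ can send $Bv$ to accuracy $\delta\sqrt s/200$ using $O(s\log(1/\delta))$ bits. The holder of $A$ then knows $Gv$ to accuracy $\sqrt s/100$.

Although $G$ has bounded entries, learning it to constant accuracy costs as much as $\Omega(s)$ such multiplications.

**Lemma 3.5.** Let $(A,B)\sim\mathcal D_\delta$. Suppose that the holders of $A$ and $B$ run a randomized protocol of cost at most $s^2\log(1/\delta)$, after which the holder of $A$ privately computes a matrix $\hat G$. Then

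$$\Pr\big[\|\hat G-G\|_\infty\le\eta\big]\le N^{-95s^2}.$$

For comparison, a blind guess succeeds with probability about $N^{-100s^2}$.

## 4 The Bit Complexity of Local Convergence

### 4.1 The hard least-squares problem

Draw $(A_1,B_1)$ and $(A_2,B_2)$ from $\mathcal D_\delta$, and draw $a$ uniformly from $\{1,\dots,N\}^s$, all independently. Let $G_1,G_2$ be the hidden matrices and put $R_i:=G_i/(2C_0N\sqrt s)$, so that $\|R_i\|\le1/(2N)$. The workers will have to solve

$$y_1^*=R_1y_2^*,\qquad y_2^*=a+R_2y_1^*.\tag{2}$$

Worker 1 receives $(B_1,A_2)$ and worker 2 receives $(B_2,A_1,a)$. Define

$$\bar A_i:=\frac{A_i}{\sqrt r},\qquad \bar B_i:=\frac{B_i}{\sqrt r},\qquad \bar a:=\frac a{7N\sqrt s},\qquad \sigma:=\frac{C_0N\delta}{10},$$

so that $\bar A_i\bar B_i=\sigma R_i$. For $x=(y_1,y_2,v,u_1,u_2)\in(\mathbb R^s)^3\times(\mathbb R^r)^2=\mathbb R^{803s}$, let

$$\begin{aligned}
f_1(x)&:=\|u_1-\bar B_1y_2\|^2+\|\sigma v-\bar A_2u_2\|^2,\\
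f_2(x)&:=\|u_2-\bar B_2y_1\|^2+\|\sigma y_1-\bar A_1u_1\|^2+\sigma^2\|y_2-v-\bar a\|^2.
\end{aligned}\tag{3}$$

**Lemma 4.1.** Both losses vanish at a point $x^*$ with $\|x^*\|\le1$, whose first two blocks are $(y_1^*,y_2^*)/(7N\sqrt s)$. Moreover, $f(x)=\frac12\|D(x-x^*)\|^2$ for a square matrix $D$ with singular values in $[\sigma/32,32\sigma]\cup[1/16,16]$.

### 4.2 General technique for tracking progress

Let $[\,\cdot\,]_t$ denote rounding to the nearest point of $N^{-t}\mathbb Z^s$, with a fixed rule for ties. Set $z_{-2}=z_{-1}=0$ and, for $t\ge0$,

$$z_t:=\begin{cases}[\,a+R_2z_{t-1}]_t&\text{if $t$ is even},\\ [\,R_1z_{t-1}]_t&\text{if $t$ is odd}.\end{cases}\tag{4}$$

These vectors approximate the solution of (2) to more and more base-$N$ digits. They appear only in the analysis.

Fix a deterministic protocol, and pad its transcript with zeros. Let $b:=\lfloor s\log(1/\delta)\rfloor$ be the block length, let $\Pi_k$ be the first $kb$ bits, and put

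$$\Theta_{t,k}:=(A_1,A_2,\Pi_k,z_0,\dots,z_{t-1}).$$

Call a point $z$ *likely at $(t,k)$* if $\Pr[z_t=z\mid\Theta_{t,k}]>N^{-s}$. Given $\Theta_{t,k}$, there are fewer than $N^s$ likely points. Let $U_{t,k}$ be the event that the actual value of $z_t$ is not likely at $(t,k)$.

The next lemma says that one block advances the protocol by fewer than $100$ digits.

**Lemma 4.2.** For $0\le k\le s/100$ and $0\le t\le s$,

$$\Pr\Big[U_{t,k}\setminus\bigcup_{t<t'<t+100}U_{t',k+1}\Big]\le2\cdot4^{-s}.$$

**Lemma 4.3.** Let $1\le T\le s/100$ be an integer. On problem (3), every protocol of cost at most $Tb$ achieves $\|\hat x-x^*\|\le N^{-100T-2}$ with probability at most $2^{-s}$.

### 4.3 Complexity theory

We normalize the starting point to $x^0=0$ and the bound on the initial distance to $1$.

**Assumption 4.4.** The average $f$ is $\mu$-strongly convex, and $\|x^*\|\le1$. For all $i$ and all $x,y$,

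$$\|\nabla f_i(0)\|\le L,\qquad\|\nabla^2f_i(0)\|\le L,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\frac\mu{32}\|x-y\|.$$

The last inequality is the usual locality condition: the initial distance is at most a constant times $\mu$ divided by the Hessian Lipschitz constant. Quadratics satisfy it automatically.

The parameters $L$ and $\mu$ are public, and only their ratio matters. Let $\mathrm{Bits}(n,d,\kappa,\varepsilon)$ be the least cost of a protocol that achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every such problem. Below, $c>0$ and $C$ denote absolute constants.

**Theorem 4.5 (Lower bound).** Let $d\ge C$, $\kappa\ge C$ and $\varepsilon\le1/C$. There is a distribution on pairs of convex quadratics satisfying Assumption 4.4 on which every protocol of cost at most

$$c\,d\log\kappa\cdot\min\{d,\log(1/\varepsilon)\}$$

achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at most $2^{-cd}$.

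The upper bound uses standard ideas: a frozen Hessian and quantized differences.

**Theorem 4.6 (Upper bound).** Let Assumption 4.4 hold with $\kappa\ge2$. There is a deterministic method in which each worker first uploads $O(d^2\log\kappa)$ bits, then uploads and downloads $O(d)$ bits per round, and $\|x^k-x^*\|\le2^{-k}$ for all $k$.

**Corollary 4.7.** For $d\ge C$, $\kappa\ge C$ and $\varepsilon\le2^{-d}$,

$$\mathrm{Bits}(2,d,\kappa,\varepsilon)=\Theta\big(d^2\log\kappa+d\log(1/\varepsilon)\big).$$

## 5 Extensions to Many Workers, Function Values and Two Scales

Assumption 4.4, like Assumption 4.1 of Islamov et al. (2022), allows nonconvex local losses. Under it, the cost cannot be amortized over the workers.

**Theorem 5.1 (Many workers).** For $n\ge2$, $d\ge C$, $\kappa\ge C(nd)^2$ and $\varepsilon\le1/C$,

$$\mathrm{Bits}(n,d,\kappa,\varepsilon)\ge c\,nd\,\big(\log\kappa\cdot\min\{d,\log(1/\varepsilon)\}+\log(1/\varepsilon)\big).$$

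If also $\varepsilon\le2^{-d}$, then $\mathrm{Bits}(n,d,\kappa,\varepsilon)=\Theta(nd^2\log\kappa+nd\log(1/\varepsilon))$.

When progress is measured by function values, a large condition number can take the place of high accuracy.

**Theorem 5.2 (Function values).** Let $n=2$, $d\ge C$, $\kappa\ge C$ and $\varepsilon\le1/2$. Consider convex quadratics satisfying Assumption 4.4 and $\|x^*\|\ge1/2$. Guaranteeing $f(\hat x)-f(x^*)\le\varepsilon(f(0)-f(x^*))$ with probability $2/3$ costs at least

$$c\,d\log\kappa\cdot\min\{d,\log(\kappa/\varepsilon)\}$$

bits. For $\kappa\ge2^d$ and $\varepsilon=1/2$, the optimal cost is $\Theta(d^2\log\kappa)$.

Finally, the dependence on $\varepsilon$ in Theorem 4.5 is exact for the kind of spectrum that our instances have. The matching method is a quantized version of the Big-Step-Little-Step scheme of Kelner et al. (2022), who studied such spectra in the gradient oracle model.

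**Theorem 5.3 (Two scales).** Fix $\Gamma\ge(C_0N)^2$. Let $n=2$, $d\ge C$, $\kappa\ge C$ and $\varepsilon\le1/C$. Consider quadratics satisfying Assumption 4.4 for which $\nabla^2f$ has spectrum in $[\mu,\Gamma\mu]\cup[L/\Gamma,L]$. The optimal cost of reaching distance $\varepsilon$ is

$$\Theta_\Gamma\big(d\log\kappa\cdot\min\{d,\log(1/\varepsilon)\}+d\log(1/\varepsilon)\big).$$

# Appendix

## A Deferred Proofs from Section 3

### A.1 Auxiliary facts

We use four standard facts.

**(F1)** A Euclidean ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(5\rho)^k$. Centering a unit cube at each lattice point shows that it contains at most $(5\rho+2.5)^k$ points of $\mathbb Z^k$.

**(F2)** In a $k$-dimensional normed space, a ball of radius $R$ contains a $\rho$-net of size at most $(1+2R/\rho)^k$.

**(F3)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $s\times r$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt r$ (Davidson and Szarek, 2001, Theorem II.13).

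**(F4)** In a deterministic two-party protocol, the inputs producing a given transcript prefix form a *rectangle*, that is, a product set.

Protocols are extended arbitrarily, at the same cost, to inputs outside the problem class. When the inputs are random, averaging lets us fix the seed without decreasing the success probability.

### A.2 Proof of Lemma 3.5

In this proof, $\mathbb P$ and $\mathbb E$ refer to the *unconditioned* Gaussian law. Call $A$ *regular* if its singular values lie in $[\sqrt r/2,2\sqrt r]$.

**Step 1: the probability of $\mathcal E$.** Given a regular $A$, the columns of $G$ are independent centered Gaussians with covariance between $I/(4\delta^2)$ and $4I/\delta^2$. Hence the conditional density of $G$ is

$$\text{at most }\delta^{s^2}\text{ everywhere, and at least }(\delta/6)^{s^2}\text{ on }\mathcal K.\tag{5}$$

Write $B=A^+AB+B_\perp$, where $A^+$ is the pseudoinverse. Given $A$, the matrix $B_\perp$ is independent of $G$. By (F3), $A$ is regular with probability at least $1/2$. Also $\|B_\perp\|\le\|B\|\le2\sqrt r$ with conditional probability at least $1/2$.

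If $A$ is regular and $G\in\mathcal K$, then $\|A^+AB\|\le2\delta C_0\sqrt s\le\sqrt r$. Therefore

$$\mathbb P(\mathcal E)\ge\tfrac14(\delta/6)^{s^2}\ge(\delta/7)^{s^2}.\tag{6}$$

**Step 2: reduction to rectangles.** Fix all the randomness of the protocol. Let the holder of $A$ clip the entries of $\hat G$ to $[-1,1]$, round them to $\eta\mathbb Z$, and announce the result. This partitions the set $\{(A,B):A\text{ regular}\}$ into at most

$$\delta^{-s^2}(3/\eta)^{s^2}\le\delta^{-2s^2}$$

rectangles $Q$, each with an announced matrix $G_Q$. On $Q\cap\mathcal E$, success implies $\|G-G_Q\|_\infty\le2\eta$.

**Step 3: Fourier majorants.** Let $h:=\lfloor1/(2\eta)\rfloor$ and define

$$w(X):=\prod_{j,l}\Big(\frac{\sin(X_{jl}/2)}{X_{jl}/2}\Big)^2,\qquad F(X):=\prod_{j,l}\Big|\frac1h\sum_{k=0}^{h-1}e^{\mathrm ikX_{jl}}\Big|^2.$$

Both functions are nonnegative. We have $w\ge2^{-s^2}$ on $\mathcal K$. Since $\cos1>1/2$, we also have $F(X)\ge4^{-s^2}$ when $\|X\|_\infty\le2\eta$.

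The function $w$ has integral $(2\pi)^{s^2}$. It is the characteristic function of a random matrix $V$ whose entries are independent with the triangular density on $[-1,1]$. Further,

$$F(X)=\sum_Wc_We^{\mathrm i\langle W,X\rangle},\qquad0\le c_W\le h^{-s^2},\qquad\sum_Wc_W=1,$$

where $W$ ranges over integer matrices with $\|W\|_\infty<h$. Bound the indicator of success on $Q\cap\mathcal E$ by $8^{s^2}w(G)F(G-G_Q)$. This gives

$$\mathbb P(\mathcal E\text{ and success})\le8^{s^2}\sum_Wc_WS_W,\qquad S_W:=\sum_Q\Big|\mathbb E\big[1_Q\,w(G)e^{\mathrm i\langle W,G\rangle}\big]\Big|.\tag{7}$$

Put $q:=s/50$. Call $W$ *nearly low-rank* if it lies within Frobenius distance $2s$ of a matrix of rank at most $q$.

**Step 4: nearly low-rank frequencies.** For every $W$, (5) gives $S_W\le(2\pi\delta)^{s^2}\le(7\delta)^{s^2}$.

The best rank-$q$ approximation of $W$ has the form $XY$, where $X\in\mathbb R^{s\times q}$, $\|X\|\le1$ and $\|Y\|_{\rm F}\le hs$. Take a $1/(2h)$-net for $X$ in the spectral norm and an $s/2$-net for $Y$ in the Frobenius norm. By (F2), at most $(5h)^{2qs}$ Frobenius balls of radius $3s$ cover all nearly low-rank $W$. By (F1), the number of these $W$ is at most

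$$17.5^{s^2}(5h)^{0.04s^2}\le(20h^{0.04})^{s^2}.$$

Since $h\ge1/(4\eta)$, their contribution to $\sum_Wc_WS_W$ is at most

$$(140\,\delta h^{-0.96})^{s^2}\le(560\,\delta\eta^{0.96})^{s^2}.\tag{8}$$

**Step 5: the remaining frequencies.** Suppose that $W$ is not nearly low-rank, and let $\|V\|_\infty\le1$. Then $W+V$ is at Frobenius distance more than $s$ from every matrix of rank at most $q$. Its singular values $\tau_1\ge\dots\ge\tau_s$ thus satisfy $\sum_{j>q}\tau_j^2>s^2$, so $\tau_q\ge\sqrt s$. Using its singular vectors $\alpha_j,\beta_j$, write

$$\langle W+V,G\rangle=\sum_{j=1}^s\lambda_j\langle A^\top\alpha_j,B\beta_j\rangle,\qquad\lambda_j:=\frac{\tau_j}{\delta\sqrt r}.$$

The vectors $A^\top\alpha_j$ and $B\beta_j$ are independent standard Gaussians in $\mathbb R^r$, and $\lambda_j\ge1/(20\delta)$ for $j\le q$.

The integral operator with kernel $e^{\mathrm i\lambda xy}$ on $L^2(\mathcal N(0,1))$ has norm at most $\min\{1,\lambda^{-1/2}\}$. Indeed, its norm on Lebesgue $L^2$ is $\sqrt{2\pi/\lambda}$ by Plancherel's theorem, and the Gaussian density is at most $1/\sqrt{2\pi}$.

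Operator norms multiply under tensor products. Also, $1_Q$ is a product of a function of $A$ and a function of $B$, each of $L^2$ norm at most one. Consequently,

$$\big|\mathbb E[1_Qe^{\mathrm i\langle W+V,G\rangle}]\big|\le(20\delta)^{qr/2}=(20\delta)^{4s^2}.$$

Averaging over $V$ and summing over $Q$ gives

$$S_W\le(20^4\delta^2)^{s^2}\le(\delta\eta)^{s^2}.\tag{9}$$

**Conclusion.** By (6)–(9), the success probability under $\mathcal D_\delta$ is at most

$$56^{s^2}\big[(560\eta^{0.96})^{s^2}+\eta^{s^2}\big]\le(10^5N^{-96})^{s^2}\le N^{-95s^2}.\qquad\blacksquare$$

## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 4.1

From (2) and $\|a\|\le N\sqrt s$ we get

$$\|y_2^*\|\le2N\sqrt s,\qquad\|y_1^*\|\le\sqrt s.\tag{10}$$

All five residuals in (3) vanish at

$$x^*=\frac{(y_1^*,\,y_2^*,\,R_2y_1^*,\,\bar B_1y_2^*,\,\bar B_2y_1^*)}{7N\sqrt s},$$

and $\|x^*\|^2\le(40N^2+11)/(49N^2)\le1$.

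Let $D$ be the linear part of the vector of residuals. Change variables to $u_1'=u_1-\bar B_1y_2$ and $u_2'=u_2-\bar B_2y_1$. Then add $\bar A_iu_i'$ to the residual containing $\bar A_i$. Up to a permutation of rows and columns, this gives $D=E_1\operatorname{diag}(I_{2r},\sigma D_0)E_2$, where $\|E_j^{\pm1}\|\le4$ and

$$D_0(y_1,y_2,v)=(y_1-R_1y_2,\ y_2-v,\ v-R_2y_1).$$

The map $(y_1,y_2,v)\mapsto(y_1,y_2-v,v)$ has singular values in $[0.6,1.7]$ and differs from $D_0$ by at most $1/(2N)$ in norm. So the singular values of $D_0$ lie in $[1/2,2]$, and the claim follows. $\blacksquare$

### B.2 Auxiliary properties of the digits

Let $z_t^*$ denote $y_2^*$ for even $t$ and $y_1^*$ for odd $t$. For $t\ge-2$ and $j\ge0$,

$$\|z_t-z_t^*\|\le\sqrt s\,N^{-t},\qquad\|z_{t+2j}-z_t\|\le2\sqrt s\,N^{-t}.\tag{11}$$

The first bound holds for $t=-2,-1$ by (10). For $t\ge0$ it follows by induction from

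$$\|z_t-z_t^*\|\le\tfrac12\sqrt sN^{-t}+\tfrac1{2N}\|z_{t-1}-z_{t-1}^*\|.$$

The second bound follows from the first.

By (11) and (F1), each value of $z_{t-2}$ allows at most $(10N^2+2.5)^s\le N^{3s}$ values of $z_t$. Thus the history $(z_0,\dots,z_{t-1})$ always lies in a fixed set $\mathcal Z_t$ with

$$|\mathcal Z_t|\le N^{3st}.\tag{12}$$

Put $\omega_1:=B_1$ and $\omega_2:=(B_2,a)$. We claim that

$$\omega_1\text{ and }\omega_2\text{ are independent given }\Theta_{t,k}.\tag{13}$$

They are independent given $(A_1,A_2)$. Once these two matrices are fixed, worker $i$'s input is a function of $\omega_i$. Each equation in (4) involves only one of $\omega_1,\omega_2$ once the preceding vector is prescribed. By (F4), prescribing $\Pi_k,z_0,\dots,z_{t-1}$ therefore restricts $(\omega_1,\omega_2)$ to a rectangle, which proves (13).

### B.3 Proof of Lemma 4.2

Let $\mathcal F$ be the event in the lemma, and write $\Theta:=\Theta_{t,k}$ and $m:=s/4$. Suppose first that $t$ is even. We construct a protocol for guessing $G_1$ and compare it with Lemma 3.5.

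**The guessing protocol.** Alice holds $A_1$ and Bob holds $B_1$. They draw $A_2$ from its marginal law using shared randomness. Bob can then act as worker 1.

1. Alice privately draws $\omega_2$ from its law given $A_2$ and acts as worker 2. They run $k$ blocks, producing $\Pi_k$.
2. Alice guesses $(z_0,\dots,z_{t-1})$ uniformly from $\mathcal Z_t$. This gives her a guess of $\Theta$.
3. She draws independent copies $\omega_2^0,\dots,\omega_2^m$ from the law of $\omega_2$ given that value of $\Theta$. For each copy $j$, they return to $\Pi_k$ and run one more block, producing $\Pi_{k+1}^j$.
4. For each copy, Alice tries to reconstruct its vectors $z_t^j,\dots,z_{t+99}^j$ in order. She computes those with even index from (4). For an odd index $t'$, she guesses uniformly among the points that are likely at $(t',k+1)$ for that copy.
5. She chooses $\hat G$ as described below.

If a step is undefined, she outputs $0$. The cost is at most $(k+m+1)b\le s^2\log(1/\delta)$.

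By (12), the guess in step 2 is correct with probability $1/|\mathcal Z_t|\ge N^{-3s^2}$, independently of the inputs. Condition on this. By (13), given $(\Theta,\omega_1)$, the copies are then independent samples from the true conditional law of $\omega_2$. In particular, each satisfies $\mathcal F$ with probability

$$p:=\Pr[\mathcal F\mid\Theta,\omega_1].$$

**The copies are well spread.** For $1\le j\le m$, let $\mathcal V_j$ be the affine hull of $z_{t+98}^0,\dots,z_{t+98}^{j-1}$. Call copy $j$ *far* if

$$\operatorname{dist}(z_t^j,\mathcal V_j)>3\sqrt sN^{-t}.$$

Fix $\Theta$, $\omega_1$ and the earlier copies. We count the possible values of $z_t^j$ that are not far, after scaling lengths by $N^t$.

These values are integer points. By (11), the unit cubes centered at them lie within $3N^2\sqrt s$ of $N^tz_{t-2}$. They also lie within $4\sqrt s$ of an affine space of some dimension $l\le m$. So the cubes lie in the product of an $l$-dimensional ball of radius $3N^2\sqrt s$ and an $(s-l)$-dimensional ball of radius $4\sqrt s$. Shrinking the first factor by $N^2$ puts this product inside a ball of radius $5\sqrt s$. By (F1), there are at most $N^{2m}25^s$ such values.

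The vector $z_t$ is a function of $(\Theta,\omega_2)$. Hence $z_t^j$ has the law of $z_t$ given $\Theta$, and each value that is not likely has probability at most $N^{-s}$. Since $\mathcal F\subseteq U_{t,k}$, the probability that copy $j$ satisfies $\mathcal F$ without being far is at most

$$N^{s/2}\,25^s\,N^{-s}\le4^{-s}.$$

Let $\mathcal G$ be the event that all copies satisfy $\mathcal F$ and copies $1,\dots,m$ are far. Exposing the copies one at a time and applying Jensen's inequality gives

$$\Pr[\mathcal G]\ge\mathbb E\big[(p-4^{-s})_+^{m+1}\big]\ge(\Pr[\mathcal F]-4^{-s})_+^{m+1}.\tag{14}$$

**Guessing the digits.** On $\mathcal G$, each of the $50$ vectors with odd index in each copy is likely. If her earlier guesses are right, Alice knows the relevant value of $\Theta_{t',k+1}$, and hence the correct list of fewer than $N^s$ likely points. So all guesses in step 4 are right with conditional probability at least

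$$N^{-50s(m+1)}\ge N^{-13s^2}.\tag{15}$$

**Guessing the matrix.** Suppose that $\mathcal G$ holds and all guesses are right. For $1\le j\le m$, Alice knows

$$e_j:=\frac{N^t}{\sqrt s}\,(z_{t+98}^j-z_{t+98}^0),\qquad g_j:=2C_0N^{t+1}(z_{t+99}^j-z_{t+99}^0).$$

Subtracting the equations (4) for copies $j$ and $0$ gives

$$\|G_1e_j-g_j\|\le2C_0N^{-98}\sqrt s.\tag{16}$$

All copies share $z_{t-2}$, and copy $j$ is far. So (11) gives

$$\|e_j\|\le4N^2,\qquad\operatorname{dist}\big(e_j,\operatorname{span}(e_1,\dots,e_{j-1})\big)\ge1.\tag{17}$$

Alice chooses $\hat G$ uniformly from

$$\mathcal S:=\big\{X:\ \|X\|_{\rm F}\le2s,\ \ \|Xe_j-g_j\|\le6C_0N^{-98}\sqrt s\ \text{ for all }j\big\}.$$

By (16) and (17), $\mathcal S$ contains $G_1+\eta\mathcal K$, which has volume at least $N^{-100s^2}$.

To bound the volume of $\mathcal S$, let $E$ be the square matrix whose columns are $e_1,\dots,e_m$ followed by an orthonormal basis of their orthogonal complement. By (17), $|\det E|\ge1$, so the map $X\mapsto XE$ does not decrease volume. It sends $\mathcal S$ into a product of $m$ balls of radius $6C_0N^{-98}\sqrt s$ in $\mathbb R^s$ and one ball of radius $2s$ in dimension $3s^2/4$. By (F1),

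$$\operatorname{vol}\mathcal S\le(30C_0N^{-98})^{s^2/4}\,12^{s^2}\le N^{-24s^2}.$$

Thus $\|\hat G-G_1\|_\infty\le\eta$ with conditional probability at least $N^{-76s^2}$.

**Conclusion.** Combining this with step 2, (14), (15) and Lemma 3.5,

$$N^{-(3+13+76)s^2}(\Pr[\mathcal F]-4^{-s})_+^{m+1}\le N^{-95s^2}.$$

Since $m+1\le s$, we obtain $\Pr[\mathcal F]\le4^{-s}+N^{-3s}\le2\cdot4^{-s}$.

For odd $t$, exchange the indices $1$ and $2$ and the two parities. Alice now holds $A_2$ and resamples $B_1$, while Bob holds $B_2$ and privately draws $a$. The vector $a$ is common to all copies and cancels in the subtraction leading to (16). Everything else is unchanged. $\blacksquare$

### B.4 Proof of Lemma 4.3

We may assume that the protocol is deterministic. The event $U_{0,0}$ always holds, because $z_0=a$ is uniform on $N^s$ points and independent of $(A_1,A_2)$.

Apply Lemma 4.2 with a union bound over $k<T$ and $t\le s$. Outside an event of probability $2T(s+1)4^{-s}$, induction on $k$ shows that for every $k\le T$ some $U_{t,k}$ with $t\le99k$ holds.

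If the protocol succeeds and $t\le99T$, then by Lemma 4.1 and (11), $z_t$ lies within $2\sqrt sN^{-t}$ of a point determined by $\Pi_T$. By (F1), this leaves at most $13^s$ candidates for $z_t$. Hence

$$\Pr[\text{success and }U_{t,T}]\le13^sN^{-s}\le4^{-s}.$$

The success probability is therefore at most $(2T+1)(s+1)4^{-s}\le2^{-s}$. $\blacksquare$

### B.5 Proof of Theorem 4.5

Let $s$ be the largest multiple of $100$ with $803s<d$, and let $\delta:=\kappa^{-1/2}$. Use problem (3), adding the squares of the unused coordinates to $f_1$.

By Lemma 4.1 and $\sigma\ge10^4\delta$, we have $0\preceq\nabla^2f_i\preceq512I$ and $\nabla^2f\succeq512\delta^2I$. Also $\nabla f_i(0)=-\nabla^2f_i\,x^*$. So Assumption 4.4 holds with $L=512$ and $\mu=L/\kappa$. Apply Lemma 4.3 with

$$T:=\min\Big\{\frac s{100},\ \Big\lfloor\frac{\log_N(1/\varepsilon)-2}{100}\Big\rfloor\Big\}.$$

For large $C$ we have $\delta\le\eta^2$, $s=\Omega(d)$, $b=\Omega(d\log\kappa)$ and $T=\Omega(\min\{d,\log(1/\varepsilon)\})$. $\blacksquare$

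### B.6 Proof of Theorem 4.6

By (F2), worker $i$ can send a symmetric matrix $H_i$ with $\|H_i-\nabla^2f_i(0)\|\le\mu/16$ using $O(d^2\log\kappa)$ bits. The average $H$ satisfies $H\succeq\frac{15}{16}\mu I$. The map $\phi_i(x):=\nabla f_i(x)-H_ix$ is $\mu/8$-Lipschitz on the unit ball around $x^*$, and the average of the $\phi_i(x^*)$ equals $-Hx^*$.

Let $\rho_k:=2^{-k}$ and suppose that $\|x^k-x^*\|\le\rho_k$. Worker $i$ sends a vector $g_i^k$ within $\mu\rho_k/8$ of $\phi_i(x^k)$. The server computes $\tilde x:=-H^{-1}\frac1n\sum_ig_i^k$ and broadcasts a point $x^{k+1}$ within $\rho_k/5$ of it. Then

$$\|x^{k+1}-x^*\|\le\frac{16}{15\mu}\Big(\frac{\mu\rho_k}8+\frac{\mu\rho_k}8\Big)+\frac{\rho_k}5\le\rho_{k+1}.$$

It remains to count bits using (F2). The first vector $g_i^0$ can be chosen among $(1+16\kappa)^d$ points. For $k\ge1$ we have $\|\phi_i(x^k)-g_i^{k-1}\|\le5\mu\rho_k/8$, so $11^d$ points suffice. Since $\|\tilde x-x^k\|\le2\rho_k$, the broadcast needs only $21^d$ points. $\blacksquare$

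### B.7 Proof of Corollary 4.7

Take $f_1=f_2=\frac12\|x-x^*\|^2$ with $x^*$ uniform in the unit ball. A deterministic protocol of cost $S$ has at most $2^S$ outputs, so

$$\Pr[\|\hat x-x^*\|\le\varepsilon]\le2^S\varepsilon^d.\tag{18}$$

This is the volume argument of Tsitsiklis and Luo (1987). Combine it with Theorems 4.5 and 4.6. $\blacksquare$

## C Deferred Proofs from Section 5

### C.1 Proof of Theorem 5.1

Put $\kappa_0:=\kappa/(1000(nd)^{3/2})$. For large $C$, we have $\kappa_0\ge\kappa^{1/4}$. Draw a pair of quadratics $(g_1,g_2)$ either from the distribution of Theorem 4.5 with parameter $\kappa_0$, scaled so that $L=1$, or from the distribution in (18).

Identify a quadratic, up to its constant term, with its Hessian and its gradient at $0$. Give this space the Euclidean norm

$$|g|^2:=\|\nabla^2g\|_{\rm F}^2+\|\nabla g(0)\|^2.$$

Its dimension is at most $2d^2$, and $|g_i|^2\le d+1$. Let $Z=(Z_1,\dots,Z_n)$ be an independent centered isotropic Gaussian on the subspace $\sum_lZ_l=0$, with standard deviation $100\sqrt d$ in each direction. Consider two inputs:

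- the *symmetric* input, $f_l=Z_l+(g_1+g_2)/n$ for all $l$;
- the *$(i,j)$-input*, $f_i=Z_i+g_1$, $f_j=Z_j+g_2$, and $f_l=Z_l$ otherwise.

Both have average $(g_1+g_2)/n$. Given $(g_1,g_2)$, they are Gaussians with the same covariance on the same affine space, and their means differ by at most $\sqrt{2(d+1)}$. By Pinsker's inequality, their total variation distance is at most $0.01$.

By Markov's inequality, $|Z|\le1500\sqrt n\,d^{3/2}$ with probability at least $0.99$. In that case the symmetric input satisfies Assumption 4.4 with $L=2000\sqrt n\,d^{3/2}$ and $\mu=2/(n\kappa_0)$, whose ratio is $\kappa$.

Take a protocol of cost $S$ with success probability $2/3$. On the symmetric input, some two workers $i\ne j$ together write at most $2S/n$ bits in expectation. They thus write at most $20S/n$ bits with probability at least $0.9$. On the $(i,j)$-input, the protocol therefore succeeds within this budget with probability at least $2/3-0.01-0.1-0.01>1/2$.

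The holders of $g_1$ and $g_2$ can simulate the $(i,j)$-input, with $Z$ as shared randomness. They transmit only the bits of workers $i$ and $j$, and abort if the budget would be exceeded. Theorem 4.5 and (18) now give the two lower bounds on $20S/n$, whose maximum is at least half their sum. The matching upper bound is Theorem 4.6. $\blacksquare$

### C.2 Proof of Theorem 5.2

Choose $s$ as in B.5, let $\delta:=\kappa^{-1/5}$, and pad problem (3) to dimension $d-1$. Introduce a scalar variable $\xi$, replace $\bar a$ by $\xi\bar a$, and add $\delta^4(\xi-\frac12)^2$ to $f_2$. The average loss becomes

$$\tilde f(x,\xi)=\tfrac12\|D(x-\xi x^*)\|^2+\tfrac12\delta^4(\xi-\tfrac12)^2.$$

Both local losses vanish at $(x^*/2,1/2)$, whose norm lies in $[1/2,1]$. The shear $(x,\xi)\mapsto(x-\xi x^*,\xi)$ and its inverse have norm at most $2$, and $D$ has singular values in $[\delta,16]$. Hence $\frac14\delta^4I\preceq\nabla^2\tilde f\preceq1024I$, and Assumption 4.4 holds with $L=2048$ and $\mu=L/\kappa$.

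The initial gap is $\delta^4/8$. If $\tilde f(\hat x,\hat\xi)\le\varepsilon\delta^4/8$, then $\hat\xi\ge(1-\sqrt\varepsilon)/2\ge1/7$ and $\|\hat x-\hat\xi x^*\|\le\delta\sqrt\varepsilon/2$. Therefore

$$\|\hat x/\hat\xi-x^*\|\le4\delta\sqrt\varepsilon.$$

Since $\log(1/(4\delta\sqrt\varepsilon))=\Omega(\log(\kappa/\varepsilon))$, Lemma 4.3 gives the lower bound as in B.5.

For the upper bound, $\|x^*\|\ge1/2$ implies that the initial gap is at least $\mu/8$. So distance $\sqrt{\varepsilon/(4\kappa)}$ suffices, and Theorem 4.6 applies. $\blacksquare$

### C.3 Proof of Theorem 5.3

By Lemma 4.1, the instances of Theorem 4.5 belong to the stated class. So do those in (18), with $L=1$. This proves the lower bound. In view of Theorem 4.6, it remains to give a method of cost $O_\Gamma(d\log\kappa\log(1/\varepsilon))$.

Let $q:=1-1/(2\Gamma)$ and $\theta:=1/(8\Gamma^2)$. Let $J$ be the least integer with $\kappa q^J\le1/(8\Gamma)$, so that $J=O_\Gamma(\log\kappa)$. A phase starts from a point $x_0$ with a known bound $\|x_0-x^*\|\le\rho$.

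For $j=0,\dots,J$, each worker sends its gradient at $x_j$ to accuracy $\theta L\rho q^j$. Let $g_j$ be the average of these messages. The server sets

$$x_{j+1}:=x_j-g_j/L\quad(j<J),\qquad x^+:=x_J-g_J/(\Gamma\mu).$$

Split $x_j-x^*=e_j^{\rm lo}+e_j^{\rm hi}$ between the eigenspaces of $\nabla^2f$ with eigenvalues at most $\Gamma\mu$ and the remaining ones. Summing the quantization errors gives the first bound below. Induction, using $1-1/\Gamma+\theta\le q$, gives the second:

$$\|e_j^{\rm lo}\|\le\Big(1+\frac1{4\Gamma}\Big)\rho,\qquad\|e_j^{\rm hi}\|\le\rho q^j.$$

Consequently,

$$\|x^+-x^*\|\le\Big(1-\frac1\Gamma\Big)\Big(1+\frac1{4\Gamma}\Big)\rho+2\kappa\rho q^J\le q\rho,$$

so $O_\Gamma(\log(1/\varepsilon))$ phases suffice.

For $j<J$ we have $q^j>1/(8\Gamma\kappa)$, and hence

$$\|x_{j+1}-x_j\|\le2\Gamma\rho/\kappa+2\rho q^j=O_\Gamma(\rho q^j).$$

Each new local gradient thus differs from the previous message by $O_\Gamma(1)$ times the required accuracy. By (F2), it costs $O_\Gamma(d)$ bits. The same holds at the start of a phase, because $\|x^+-x_J\|\le4\rho$, and at the very beginning, because $\|\nabla f_i(0)\|\le L$. A phase therefore costs $O_\Gamma(d\log\kappa)$ bits. $\blacksquare$
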